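# Dimension Folding under the Independence Condition with Arbitrary Noise of Bounded Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension folding by distance covariance assumes that the reduced predictor is independent of the rest of the predictor, which we call the noise. We study this model for $K$-way arrays with sides at most $p$, with $K$ and the joint law of the reduced predictor and the response held fixed. We assume that the reduced predictor has an exponential moment and that its cumulants with functions of the response span the central dimension folding subspace. The second condition holds for every regression whose reduced predictor is normal with separable covariance. We attach an integer $s$ to the fixed law. For every unknown noise distribution with bounded covariance, a polynomial-time estimator finds the structural dimensions and attains error $O(\sqrt{p/n})$ once $n\ge Cp^{\max(1,s/2)}$. Its tuning constants depend only on the fixed law and the confidence level. For standard normal predictors with equal sides and $s\ge2$, we prove a low-degree testing lower bound at the same exponent $s/2$. In this sense normal noise is least favourable. Even for vector predictors, the result extends the known Gaussian sample complexity to noise that need not have a third moment.

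## Keywords

central dimension folding subspace, cumulants, heavy tails, independence condition, low-degree polynomials

## 1 INTRODUCTION

Li, Kim and Altman [10] introduced dimension folding, which reduces each mode of a matrix or array predictor without losing information about the response. Its target is the central dimension folding subspace (CDFS). For a $p\times p$ predictor and fixed structural dimensions, the CDFS has $O(p)$ parameters, against order $p^2$ after vectorization. Inverse regression estimators were developed in [5, 10], and forward regression estimators in [15].

Sheng and Yuan [13], building on [12], proposed an estimator based on distance covariance. They specify neither a regression model nor a distribution for the predictor. They assume instead that the projections of the predictor onto the CDFS and onto its complement are independent. Their asymptotic theory is for fixed dimensions and compact support. This leaves a basic question open. If independence is essentially all that we know, how many observations does a feasible method need, and how many does folding save?

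Sharp answers are available for vector predictors with rotational symmetry. For standard normal predictors, the sample size is governed by the generative exponent [3] and its multi-index version, the generative leap [2]; see also [1, 4]. Latourelle-Vigeant and Misiakiewicz [9] treat spherically symmetric predictors. For linear tensor regression with a normal design, the low-degree threshold is $p^{K/2}$ [11]. Vempala and Xiao [14] studied vector predictors with an independent, possibly non-normal, irrelevant part by means of higher moments. To our knowledge, no earlier result attains the Gaussian exponents for an unknown noise distribution without rotational symmetry.

There are two obstacles. The Gaussian methods use orthogonal polynomials of the predictor, which require knowledge of its law and moments of high order. They also condition on estimated directions, and for non-normal noise this destroys the independence on which they rely.

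We remove both obstacles, under the conditions stated in the abstract. Theorem 1 gives the sample size $p^{\max(1,s/2)}$ for all noise laws with bounded covariance. Theorem 2 gives the matching low-degree bound for standard normal predictors. The exponent $s$ also measures what folding saves. It can save an arbitrarily large power of $p$, or nothing.

The estimator has three ingredients. Signed sums of observations cancel all lower-order terms exactly, even inside bounded nonlinear functions. A search that discards half of the candidate directions at a time needs only variance bounds. An exactly unbiased step then removes the spurious directions.

Several ideas are borrowed. The signed sums are a real-valued variant of Good's formula for cumulants [6]. Higher inverse moments appear in [16], and derivatives of log characteristic functions in [7]. Learning directions in stages comes from [1, 2, 4], and matrix U-statistics were used for this purpose in [2]. The lower bound adapts the argument of [2] within the framework of [8].

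Section 2 presents the method and the results. Section 3 computes the exponent in examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Overview of CDFS and the independence condition

Let $X\in\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_K}$ and $p=\max_kp_k$. The response $Y$ may be multivariate. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $w_{(k)}$ for the mode-$k$ matricization of an array $w$. The projection onto a subspace $F$ is $P_F$, and $Q_F=I-P_F$.

The CDFS is the smallest subspace $S=S_1\otimes\cdots\otimes S_K$ such that $Y\perp\!\!\!\perp X\mid P_SX$. Let $\alpha_k$ be an orthonormal basis matrix of $S_k$, with $d_k\ge1$ columns. Put
$$\Gamma=\alpha_1\otimes\cdots\otimes\alpha_K,\qquad U=\Gamma^TX,\qquad N=Q_SX.$$
We observe $n$ independent copies of $(X,Y)$ and assume the following.

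- **(C1)** $N$ is independent of $(U,Y)$.
- **(C2)** $\operatorname{Cov}(N)\preceq I$.
- **(C3)** The law $\mu$ of $(U,Y)$ is fixed, and $\mathbb Ee^{a|U|}<\infty$ for some $a>0$.

Given the definition of $S$, condition (C1) is equivalent to the independence condition of [13]. Any fixed bound on the covariance reduces to (C2) by rescaling. The noise may be discrete, degenerate or heavy-tailed, and its entries may be dependent.

### 2.2 Sufficient dimension folding via cumulants

For measurable $g$ with $|g|\le1$ and for $j\ge1$, define
$$\psi_g(t)=\frac{\mathbb E\{g(Y)e^{\langle t,U\rangle}\}}{\mathbb Ee^{\langle t,U\rangle}},\qquad \kappa_j(g)=\nabla^j\psi_g(0).$$
Thus $\kappa_j(g)$ is the joint cumulant of $g(Y)$ and $j$ copies of $U$. It has $jK$ *positions* $(i,k)$, where $i\le j$ is the *slot* and $k\le K$ is the mode. It is symmetric under permutations of the slots.

Let $F=(F_1,\ldots,F_K)$ with subspaces $F_k\subseteq\mathbb R^{d_k}$. We also write $F$ for their tensor product. Call $F$ *proper* if $F_k\ne\mathbb R^{d_k}$ for some $k$. For a set $\Omega$ of positions, the *$\Omega$-block* of $\kappa_j(g)$ is obtained by projecting position $(i,k)$ onto $F_k^\perp$ if $(i,k)\in\Omega$, and onto $F_k$ otherwise.

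**Definition 1.** Let $s(F)$ be the smallest size of a nonempty $\Omega$ for which some $\kappa_j(g)$ has a nonzero $\Omega$-block, with $s(F)=\infty$ if there is none. The *folding exponent* is
$$s=\sup_{F\text{ proper}}s(F).$$

If $F$ has already been found, $s(F)$ is the number of positions that must be searched together to find something new. Taking all $F_k=\{0\}$ shows that $s\ge K$. For $K=1$ and standard normal $U$, the number $s$ is the generative leap of [2].

**Proposition 1.** *Assume (C3). Then $s<\infty$ if and only if, for every $k$, the mode-$k$ fibres of the cumulants $\kappa_j(g)$ span $\mathbb R^{d_k}$. This holds in each of the following cases.*

*(a) $U$ is normal with nonsingular covariance $\Sigma_1\otimes\cdots\otimes\Sigma_K$.*

*(b) For every $k$ and every nonzero $a\in\mathbb R^{d_k}$, the slice $a^TU_{(k)}$ is not independent of $Y$.*

Suppose $s<\infty$. Call a finite family $\mathcal G$ of functions and an integer $L$ *adequate* if, for every proper $F$, some $\kappa_j(g)$ with $g\in\mathcal G$ and $j\le L$ has a nonzero $\Omega$-block with $1\le|\Omega|\le s$. Adequate pairs exist, because a nonzero block stays nonzero near $F$ and the Grassmannians are compact. Enlarging an adequate pair keeps it adequate.

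Under (C2), the higher cumulants of $X$ need not exist. We reach those of $U$ indirectly. Index $2^j$ observations by $z\in\{-1,1\}^j$ and form the *contrast* $(y,W_1,\ldots,W_j)$, where
$$y=2^{-j}\sum_zz_1\cdots z_j\,g(Y^z),\qquad W_i=2^{-j/2}\sum_zz_iX^z.$$
Write $W_i=A_i+N_i$ with $A_i\in S$ and $N_i\in S^\perp$. For a function $f$ applied in slot $i$, put
$$Df=\tfrac12\{f(N_i+A_i)-f(N_i-A_i)\}.$$

**Proposition 2.** *Assume (C1)–(C3). If $f_1$ is array-valued with at most linear growth and $f_2,\ldots,f_j$ are bounded, then*
$$\mathbb E\Big[y\prod_{i=1}^jf_i(W_i)\Big]=\mathbb E\Big[y\prod_{i=1}^jDf_i\Big].\tag{1}$$
*Moreover,*
$$\Theta_j(g):=\mathbb E[y\,A_1\otimes\cdots\otimes A_j]=2^{-j^2/2}\,\Gamma^{\otimes j}\kappa_j(g).\tag{2}$$

Identity (1) replaces every factor by a difference in a direction of $S$. We may therefore use sine functions in place of linear ones without creating terms of lower order.

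### 2.3 Estimation of CDFS

The inputs are a bound $d\ge\max_kd_k$, a pair $(\mathcal G,L)$ and a number $\delta\in(0,1)$. The algorithm maintains subspaces $\hat F_k\subseteq\mathbb R^{p_k}$ of dimension at most $d$.

We first define the search matrix. Fix $g$, $j$, a set $\Omega$ containing the position $(1,k)$, and a subspace $T\subseteq\mathbb R^{p_k}$ of dimension $r$. Let $\omega_i$ be the number of positions of $\Omega$ in slot $i$. Let $\Pi_i$ be the tensor product over modes $l$ of the identity if $(i,l)\in\Omega$, and of $P_{\hat F_l}$ otherwise.

For $i\ge2$, put $\tau_i=\delta p^{-\omega_i/2}$ and
$$\phi_i(w,w')=\begin{cases}\tau_i^{-1}\sin(\tau_i\langle w,\Pi_iw'\rangle),&\omega_i\ge1,\\[2pt] \delta^{-2}\sum_e\sin(\delta\langle e,w\rangle)\sin(\delta\langle e,w'\rangle),&\omega_i=0,\end{cases}$$
where $e$ runs over an orthonormal basis of $\hat F_1\otimes\cdots\otimes\hat F_K$. For the first slot, put
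$$G_0(w)=P_T(\Pi_1w)_{(k)},\qquad G(w)=\frac{G_0(w)}{\sqrt{1+|G_0(w)|^2/R^2}},\qquad R=\frac{\sqrt{rp^{\omega_1-1}}}{\delta}.$$
Given independent contrasts, let $\hat H$ be the average, over ordered pairs of distinct contrasts, of
$$h=yy'\prod_{i=2}^j\phi_i(W_i,W_i')\;G(W_1)G(W_1')^T.\tag{3}$$
This is a symmetric matrix acting on $T$.

Every average below uses fresh observations. The total number used is at most a constant times the batch size $m$, and we choose $m$ as the corresponding fixed fraction of $n$.

1. Set $\hat F_k=\{0\}$ for all $k$.

2. *Search.* For each $g\in\mathcal G$, $j\le L$, $k\le K$ and $\Omega\ni(1,k)$, start from $T=\mathbb R^{p_k}$. While $r=\dim T>4d$, do the following.
   - Compute $\hat H$ from $\lfloor m(r/p)^{1/8}\rfloor$ contrasts, with $\delta$ replaced by $\delta(r/p)^{1/(16L)}$.
   - Replace $T$ by the span of the $\lceil r/2\rceil$ eigenvectors in $T$ with the largest absolute eigenvalues.

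   Let $T_k$ be the sum of $\hat F_k$ and all final subspaces obtained for mode $k$.

3. *Clean.* For each $k$, form a matrix $\hat M_k$ whose columns are the averages, over $m$ contrasts, of
$$y\prod_{i=2}^j\frac{\sin(\delta\langle e_i,W_i\rangle)}{\delta}\;(W_1)_{(k)}f.\tag{4}$$
Here $g\in\mathcal G$ and $j\le L$. Each $e_i$ runs over an orthonormal basis of $\bigotimes_lT_l$, and $f$ over one of $\bigotimes_{l\ne k}T_l$. Replace $\hat F_k$ by the span of the left singular vectors of $\hat M_k$ with singular values above $\delta$, keeping at most $d$.

4. Perform steps 2 and 3 a total of $Kd$ times. Return $\hat S_k=\hat F_k$ and $\hat S=\bigotimes_k\hat S_k$.

For fixed inputs, the algorithm uses $O(n^2)$ evaluations of (3), $O(n)$ evaluations of (4) and $O(\log p)$ spectral decompositions. Its running time is polynomial in $n$ and $p$. The value of $s$ is not an input.

### 2.4 Asymptotic properties

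**Theorem 1.** *Assume (C1)–(C3) and $s<\infty$. Fix $d\ge\max_kd_k$, an adequate pair $(\mathcal G,L)$ and $\gamma\in(0,1)$. For every sufficiently small $\delta$ there is a constant $C$ such that, if*
$$n\ge Cp^{\max(1,s/2)},$$
*then with probability at least $1-\gamma$,*
$$\dim\hat S_k=d_k\ \text{ for all }k,\qquad |P_{\hat S}-P_S|\le C\sqrt{p/n}.$$
*The required smallness of $\delta$ depends only on $(\mu,K,d,\mathcal G,L,\gamma)$, and $C$ depends only on these and $\delta$. Neither depends on the $p_k$, the $\alpha_k$ or the law of the noise.*

The loss is the Frobenius distance used in [13]. The exponent $s$ affects the sample size at which recovery begins, but not the order of the error afterwards.

If $\operatorname{Cov}(X)$ is finite and known, (C2) is unnecessary. Choose a fixed $\sigma^2\ge\|\operatorname{Cov}(U)\|$ and project $X$ onto the eigenvectors of $\operatorname{Cov}(X)$ with eigenvalues at most $\sigma^2$. By (C1), this leaves $U$ unchanged and maps $S^\perp$ into itself. The new noise has covariance at most $\sigma^2I$.

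### 2.5 A lower bound

Suppose that $X$ has independent standard normal entries, $p_1=\cdots=p_K=p$, and $2\le s<\infty$. Choose a proper $F$ with $s(F)=s$, and identify each $F_k$ with a fixed, known subspace of $\mathbb R^p$. Consider two laws for the sample.

- Under $\mathbb P$, each $\alpha_k$ is the identity on $F_k$ and an independent, uniformly random isometry from $\mathbb R^{d_k}\ominus F_k$ into $\mathbb R^p\ominus F_k$. Given these matrices, the data follow the model with law $\mu$.
- Under $\mathbb Q$, the pair $(P_FX,Y)$ has the same law as under $\mathbb P$, and $Q_FX$ is standard normal on $F^\perp$ and independent of this pair.

Let $\mathrm{Adv}_\ell$ be the supremum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$ over polynomials $f$ of degree at most $\ell$ in the $n$ arrays $Q_FX$. The coefficients may be any square-integrable functions of the $n$ pairs $(P_FX,Y)$.

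**Theorem 2.** *In this setting there is a constant $C$, depending only on $\mu$ and $K$, such that if $1\le\ell\le p/C$ and*
$$x=\frac{Cn\,\ell^{s/2-1}}{p^{s/2}}\le\frac12,$$
*then $\mathrm{Adv}_\ell^2\le1+4x$.*

Consequently, if $n\le p^{s/2-a}$ for some $a>0$, no polynomial of degree $p^{o(1)}$ has a mean difference comparable to its standard deviation under $\mathbb Q$. This is standard evidence of computational hardness [8]. It is not a proof of hardness for all algorithms.

Estimating the CDFS is at least as hard as this test. For suitable $g$, $i\ge0$ and $j\ge1$, the tensor
$$\mathbb E\{g(Y)\,\mathrm{He}_j(Q_FX)\otimes\mathrm{He}_i(P_FX)\}$$
is zero under $\mathbb Q$. Under $\mathbb P$, given the $\alpha_k$, it is supported on $S$ and has a fixed positive norm. Here $\mathrm{He}_j$ denotes the Hermite tensor on the relevant subspace. Its projection onto an estimate $\hat S$ of bounded dimension can be estimated from $m$ fresh observations with mean squared error $O(1/m)$. An accurate estimate therefore yields a test.

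When $Y$ takes finitely many values, order $p$ observations are also necessary for any method. This follows from Fano's inequality: there are $e^{ap}$ separated candidates for $S$ for some $a>0$, the standard normal predictors alone carry no information, and each response carries a bounded amount.

## 3 EXAMPLES

We take $p\times p$ predictors. All statements in this section are calculations; we report no simulations.

*The models of [13].* If the first cumulants already span the CDFS, then $s=K=2$. This is the case in Models 1, 2, 4 and 5 of that paper. Model 3 is
$$Y=0.5\sin x_{11}+x_{12}\epsilon,$$
and its first cumulants miss $x_{12}$. They do reveal the first row and the first column. After that, the second cumulant in $x_{12}$ has only two positions outside $F$, so again $s=2$. In all five models, $O(p)$ observations therefore suffice. This remains true when the irrelevant entries are replaced by any noise satisfying (C1) and (C2).

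In the remaining examples the entries of $U$ are independent standard normal.

*Half-integer exponents.* For $q\ge2$, let
$$Y=\big(x_{11},\ \operatorname{sign}(x_{12}x_{13}\cdots x_{1,q+1})\big).$$
The first component reveals the row. The second is independent of every proper subset of its $q$ arguments, so $s=q$. Folding needs order $p^{q/2}$ observations. The corresponding threshold for an unstructured vector of length $p^2$ is $p^q$.

*An arbitrarily large saving.* For $q\ge2$, let $Y$ consist of $x_{11},\ldots,x_{qq}$ and the sign of the product of all off-diagonal entries of the leading $q\times q$ block. The diagonal determines both folding subspaces, so $s=2$ and $O(p)$ observations suffice. The unstructured threshold is $p^{q(q-1)}$.

*No saving.* If $Y=x_{11}^2$, the first nonzero cumulant has four positions and $s=4$. The threshold is $p^2$ with or without folding.

## 4 DISCUSSION

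Under the independence condition, the sample size that suffices for normal noise suffices for all noise of bounded covariance. The estimator needs neither the noise distribution nor any of its higher moments.

The results have four limitations.

1. The condition $s<\infty$ can fail. An example is a normal $2\times2$ matrix $U$ with nonseparable covariance $\Sigma$ and $Y=\langle B,U\rangle+\epsilon$, where $B$ has rank two but $\Sigma B$ has rank one.
2. The tuning constants are not chosen from the data, and the constant in Theorem 1 may be large.
3. The lower bound concerns low-degree polynomials, standard normal predictors and equal sides. A non-normal $U$ may be easier to find, and our bound need not be sharp for very unequal sides.
4. We do not treat noise whose covariance is both unknown and unbounded.

## APPENDIX A

### Proof of Proposition 1

Let $F_k$ be the span of all mode-$k$ fibres of the cumulants. If $F$ is proper, then $s(F)=\infty$. Otherwise finitely many cumulants, of order at most $L$ say, have fibres that span every mode. For each proper $F'$, one of them then has a nonzero block with nonempty $\Omega$, so $s\le KL$.

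Now suppose that $F$ is proper. By analyticity, $\psi_g(t)=\psi_g(P_Ft)$ near zero for every $g$.

In case (a), put $f(u)=\mathbb E\{g(Y)\mid U=u\}$ and $\Sigma=\bigotimes_k\Sigma_k$. Then $\psi_g(t)=\mathbb Ef(U+\Sigma t)$, which is entire. G-convolution with a Gaussian density is injective on bounded functions, so $f$ is almost everywhere invariant under translations in $\Sigma F^\perp$. Hence $Y$ depends on $U$ only through its projection onto $\Sigma^{-1}F=\bigotimes_k\Sigma_k^{-1}F_k$. This contradicts the minimality of the CDFS.

In case (b), take a nonzero $a\perp F_k$. For small $t$ whose mode-$k$ fibres are multiples of $a$, we have $\psi_g(t)=\psi_g(0)$. Thus $a^TU_{(k)}$ is independent of $Y$, a contradiction. ∎

### Proof of Proposition 2

Reversing the $i$th coordinate of $z$ permutes the independent copies $(U^z,Y^z)$. It changes the signs of $y$ and $A_i$ and fixes the other $A_l$. Since the noise is independent of these copies, we may do this while leaving every $N_l$ unchanged. Averaging over all $2^j$ such operations gives (1).

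For (2), expand the moment as a sum over partitions of products of joint cumulants. A part consisting of the $A_i$ with $i\in I\ne\emptyset$, and not containing $y$, has the factor $\sum_z\prod_{i\in I}z_i=0$. Only the partition with one part remains. Its coefficient is $2^{-j}2^{-j^2/2}2^j$. ∎

### Error of the search matrix

Below, $c$ denotes constants depending only on $(\mu,K,d,\mathcal G,L)$. In particular, they do not depend on $\delta$. Primes refer to an independent contrast, $D'$ is the corresponding difference operator, and $\mathbb E_N$ is expectation over the noise parts only.

Put $\Lambda=1+\max_i|A_i|$. This variable is independent of the noise and has moments of all orders. We also have
$$|y|\le1,\qquad \mathbb EN_i=0,\qquad \operatorname{Cov}(N_i)\preceq I,\qquad \mathbb EW_iW_i^T\preceq cI.$$

Call $\hat F$ *$\varepsilon$-clean* if $\|Q_{S_l}P_{\hat F_l}\|\le\varepsilon$ for all $l$. Let $\Xi$ be the matricization at position $(1,k)$ of $(\Pi_1\otimes\cdots\otimes\Pi_j)\Theta_j(g)$, and put $H=\Xi\Xi^T$. The range of $H$ lies in $S_k$. By (2),
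$$P_THP_T=\mathbb E\Big[yy'\prod_{i\ge2}\langle A_i,\Pi_iA_i'\rangle\,G_0(A_1)G_0(A_1')^T\Big].\tag{A1}$$

**Lemma 1.** *Fix $T$ and an $\varepsilon$-clean $\hat F$. Let $\hat H$ be computed from $m\ge2$ contrasts, and suppose that $\varepsilon^2\le\lambda p/m$. For every unit vector $u$,*
$$\big(\mathbb E|(\hat H-P_THP_T)u|^2\big)^{1/2}\le c\delta+c\delta^{-2L}\Big\{\sqrt{\frac rm}+(1+\lambda)\frac{\sqrt r\,p^{(|\Omega|-1)/2}}m\Big\}.$$

**Proof.** Call a slot $i\ge2$ *open* if $\omega_i\ge1$, and *closed* otherwise. Put
$$b=p^{\omega_1-1},\qquad B=\prod_{i\ge2}p^{\omega_i/2}.$$
Then $bB^2=p^{|\Omega|-1}$ and $R=\sqrt{rb}/\delta$. Also $\operatorname{rank}\Pi_i\le d^Kp^{\omega_i}$, and $\tau_i\le p^{-1/2}$ for every open slot.

*Step 1: noise leaking into $S$.* The commutator of $P_{S_l}$ and $P_{\hat F_l}$ has norm at most $\varepsilon$. By telescoping over modes, the commutator of $P_S$ and $\Pi_i$ has norm at most $K\varepsilon$. Since $N_i\in S^\perp$, the variable $\nu_i=|P_S\Pi_iN_i|$ satisfies
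$$\mathbb E\nu_i^2\le c\varepsilon^2.\tag{A2}$$

*Step 2: the first slot.* The map $G$ is 1-Lipschitz and $|G|\le R$. In particular, $|DG|\le|A_1|$. Put
$$a_\pm=\big(1+|G_0(N_1\pm A_1)|^2/R^2\big)^{-1/2}.$$
Then
$$DG=\tfrac12(a_++a_-)G_0(A_1)+Z,\qquad Z=\tfrac12(a_+-a_-)G_0(N_1).\tag{A3}$$
We have
$$|a_+-a_-|=\frac{a_+^2a_-^2}{a_++a_-}\cdot\frac{4|\langle G_0(N_1),G_0(A_1)\rangle|}{R^2}.$$
The first fraction is at most $\min(a_+,a_-)$, while $|G_0(N_1)|\le R/\min(a_+,a_-)$. Therefore
$$\mathbb E_N|Z|\le2|A_1|/R.\tag{A4}$$
Since $1-a_\pm\le(|G_0(N_1)|+|A_1|)/R$ and $\mathbb E|G_0(N_1)|^2\le crb$, it follows that
$$\mathbb E_N|DG-G_0(A_1)|\le c\delta\Lambda^2.\tag{A5}$$

*Step 3: the bias.* Apply (1) to both contrasts in (3). For an open slot, put
$$x_1=\tau_i\langle N_i,\Pi_iN_i'\rangle,\quad x_2=\tau_i\langle A_i,\Pi_iN_i'\rangle,\quad x_3=\tau_i\langle N_i,\Pi_iA_i'\rangle,\quad x_4=\tau_i\langle A_i,\Pi_iA_i'\rangle.$$
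The addition formulas give $DD'\phi_i=\chi_i+\xi_i$, where
$$\chi_i=\frac{\cos x_1\cos x_2\cos x_3\sin x_4}{\tau_i},\qquad \xi_i=-\frac{\sin x_1\sin x_2\sin x_3\cos x_4}{\tau_i}.$$
For a closed slot, put $\xi_i=0$ and
$$\chi_i=DD'\phi_i=\delta^{-2}\sum_e\cos(\delta\langle e,N_i\rangle)\cos(\delta\langle e,N_i'\rangle)\sin(\delta\langle e,A_i\rangle)\sin(\delta\langle e,A_i'\rangle).$$
For an open slot, $\mathbb Ex_1^2\le\tau_i^2\operatorname{rank}\Pi_i\le c\delta^2$. Using $|1-\cos x|\le|x|$ and $|\sin x-x|\le x^2$, we obtain for both kinds of slot
$$|\chi_i|\le\Lambda\Lambda',\qquad \mathbb E_N\big|\chi_i-\langle A_i,\Pi_iA_i'\rangle\big|\le c\delta(\Lambda\Lambda')^2.\tag{A6}$$
The bounds on $|\chi_i|$ and $|DG|$ do not involve the noise. We can therefore replace one factor at a time, using (A5) and (A6). This shows that
$$\mathbb E\Big[yy'\prod_{i\ge2}\chi_i\;DG\,(D'G)^T\Big]$$
is within $c\delta$ of (A1).

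For an open slot,
$$|\xi_i|\le\Lambda\Lambda'\min(\tau_i^{-1},\tau_i\nu_i\nu_i').$$
Consider a term of $\prod_i(\chi_i+\xi_i)$ containing at least one $\xi_i$. Use the second bound for that factor, and bound each other open factor by $\Lambda\Lambda'/\tau_l$. Since
$$\tau_i^2\prod_{l\text{ open}}\tau_l^{-1}\le\delta^{-j}B/p,$$
(A2) bounds the total contribution of these terms by $c\delta^{-j}B\varepsilon^2/p$. Hence
$$|\mathbb E\hat H-P_THP_T|\le c\delta+c\delta^{-j}B\lambda/m.\tag{A7}$$

*Step 4: the linear part of the U-statistic.* Condition on the primed contrast and apply (1) to the other. The conditional mean of $h$ is $y'MG(W_1')^T$, where
$$M=\mathbb E\Big[y\prod_{i\ge2}D\phi_i(\cdot,W_i')\;DG\ \Big|\ W_2',\ldots,W_j'\Big].$$
For a closed slot, $|D\phi_i|\le c\Lambda/\delta$. For an open slot,
$$|D\phi_i|\le\tau_i^{-1}\big|\sin(\tau_i\langle A_i,\Pi_iW_i'\rangle)\big|\le\Lambda\Lambda'\{1+\min(\nu_i',\tau_i^{-1})\}.$$
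Expanding the product as in Step 3 gives
$$\Big|\prod_{i\ge2}D\phi_i\Big|\le c\delta^{-j}(\Lambda\Lambda')^j(1+J),\qquad J=Bp^{-1/2}\sum_{i\text{ open}}\nu_i'.$$

Split $M=M_1+M_2$ according to (A3). By (A4),
$$|M_1|+R|M_2|\le c\delta^{-j}(\Lambda')^j(1+J).$$
The rows of $G_0(A_1)$, and hence those of $M_1$, lie in a fixed subspace $V$ of dimension at most $d^K$. Using $|G|\le R$ and $R\ge1$, we get
$$|MG(W_1')^T|\le c\delta^{-j}(\Lambda')^j\big\{1+|G_0(W_1')P_V|+RJ\big\}.$$
Now $\mathbb E|G_0(N_1')P_V|^2\le cr$ and $\mathbb EJ^2\le cB^2\lambda/m$. Since $\Lambda'$ is independent of the noise,
$$\mathbb E|MG(W_1')^T|^2\le c\delta^{-2j-2}\,(r+rbB^2\lambda/m).\tag{A8}$$

*Step 5: the quadratic part.* We have $|\prod_{i\ge2}\phi_i|\le c\delta^{-2j}B$. For fixed $v$, $\mathbb E|G_0(W_1)v|^2\le cr|v|^2$. Also $\mathbb E|G_0(W_1')^Tu|^2\le cb$. Thus
$$\mathbb E|hu|^2\le c\delta^{-4j}rbB^2.\tag{A9}$$
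Exchanging the two contrasts transposes $h$, so (A8) and (A9) also bound the corresponding quantities for $(h+h^T)u/2$. By Hoeffding's variance formula, the total variance of $\hat Hu$ is at most $c/m$ times (A8) plus $c/m^2$ times (A9). Combining this with (A7) proves the lemma. ∎

Lemma 1 controls $\hat H$ in each fixed direction, but not in operator norm. The next lemma shows that this is enough for the halving search.

**Lemma 2.** *Suppose that $m\ge2p$ and that $\hat F$ is $\varepsilon$-clean with $\varepsilon^2\le\lambda p/m$. The final subspace $T$ of one search in step 2 of the algorithm satisfies*
$$\mathbb E\|H-P_THP_T\|\le c\delta+c\delta^{-2L}\Big\{\sqrt{\frac pm}+(1+\lambda)\frac{p^{|\Omega|/2}}m\Big\}.$$

**Proof.** Consider one round, conditional on the previous rounds. Let $T$ be the current subspace, of dimension $r>4d$, and let $T'$ be the next one. Put $H_T=P_THP_T$ and $\Delta=\hat H-H_T$. Let $\beta_r$ be the bound of Lemma 1 for this round.

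Summing over an orthonormal basis of $T$ gives $\mathbb E|\Delta|^2\le r\beta_r^2$. Let $Q=P_T-P_{T'}$, and let $\sigma_l$ denote the $l$th largest singular value. Since $\operatorname{rank}H_T\le d$, Weyl's inequality gives
$$\|\hat HQ\|=\sigma_{\lceil r/2\rceil+1}(\hat H)\le\sigma_{\lceil r/2\rceil+1-d}(\Delta)\le2|\Delta|/\sqrt r.$$
Let $V$ be the range of $H_T$. It is fixed under our conditioning, so $\mathbb E|P_V\Delta|^2\le d\beta_r^2$. From $H_TQ=P_V\hat HQ-P_V\Delta Q$ we obtain
$$\mathbb E\|H_T-H_{T'}\|\le2\,\mathbb E\|H_TQ\|\le(4+2\sqrt d)\beta_r.$$

Write $\rho=r/p$. The batch size and the value of $\delta$ used in this round give
$$\beta_r\le c\delta\rho^{1/(16L)}+c\delta^{-2L}\rho^{1/4}\Big\{\sqrt{\frac pm}+(1+\lambda)\frac{p^{|\Omega|/2}}m\Big\}.$$
The successive values of $\rho$ decrease geometrically. Summing over the rounds proves the lemma. ∎

### Proof of Theorem 1

Constants $c$ may now also depend on $\gamma$. We identify subspaces of $\mathbb R^{d_k}$ with their images under $\alpha_k$.

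*A population sequence.* Let $\Theta^{\Omega,F}$ denote $\Theta_j(g)$ with each position $(i,l)\notin\Omega$ projected onto $F_l$, and with the positions in $\Omega$ left unchanged. Start from $F^0=0$. Let $F_k^{t+1}$ be spanned by $F_k^t$ and the fibres of all $\Theta^{\Omega,F^t}$ at mode-$k$ positions in $\Omega$, where $g\in\mathcal G$, $j\le L$ and $|\Omega|\le s$. By symmetry of the slots, it suffices to use position $(1,k)$.

By adequacy, the total dimension increases as long as $F^t$ is proper. Hence $F^{Kd}_k=S_k$ for all $k$.

Each tensor $\Theta^{\Omega,F^t}$ just used is supported on $F^{t+1}$ in every position. Its fibres at $(1,k)\in\Omega$ are therefore contractions of $\Theta_j(g)$ with tensors supported on $F^{t+1}$. Applying this also to the earlier stages gives the following property.

(∗) Every unit vector of $F_k^{t+1}$ is a sum of contractions of the $\Theta_j(g)$, over all positions except $(1,k)$, with tensors supported on $F^{t+1}$ whose norms sum to at most $c$.

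The constant is uniform because the sequence depends only on $\mu$, $\mathcal G$ and $L$, up to the isometries $\alpha_k$.

*The cleaning error.* The dimensions of the $T_l$, and so the number of columns of $\hat M_k$, are at most $c$. Let $M_k$ be the conditional mean of $\hat M_k$ given the past. By (1), the mean of (4) is
$$\mathbb E\Big[y\prod_{i\ge2}\frac{\cos(\delta\langle e_i,N_i\rangle)\sin(\delta\langle e_i,A_i\rangle)}{\delta}\;(A_1)_{(k)}f\Big].\tag{A10}$$
This vector lies exactly in $S_k$. Replacing one factor at a time, as in (A6), shows that it is within $c\delta$ of the contraction of $\Theta_j(g)$ with $f\otimes e_2\otimes\cdots\otimes e_j$.

We also have $\mathbb E|\hat M_k-M_k|^2\le c\delta^{-2L}p/m$. Thus, with probability at least $1-\gamma/2$, at all stages and in all modes,
$$|\hat M_k-M_k|\le c\delta^{-L}\sqrt{p/m}.\tag{A11}$$
Take $C$ large enough that the right side is at most $\delta/2$. Since $\operatorname{rank}M_k\le d$, at most $d$ singular values of $\hat M_k$ exceed $\delta$. The new subspace therefore satisfies
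$$\|Q_{\hat F_k}M_k\|\le2\delta,\qquad \|Q_{S_k}P_{\hat F_k}\|\le\frac{|\hat M_k-M_k|}{\delta}\le\varepsilon:=c\delta^{-L-1}\sqrt{\frac pm}.\tag{A12}$$

*The search error.* The initial $\hat F$ is $0$-clean. At each later stage, (A12) for the preceding stage allows us to apply Lemma 2 conditionally on the past, with $\lambda=c\delta^{-2L-2}$. If $C$ is large enough in terms of $\delta$, its bound is at most $c\delta$ whenever $|\Omega|\le s$.

The number of searches is bounded. By Markov's inequality, with probability at least $1-\gamma$, both (A11) and
$$\|H-P_THP_T\|\le c\delta\tag{A13}$$
hold throughout, the latter for every search with $|\Omega|\le s$. We work on this event. The other searches only enlarge the $T_k$ by a bounded number of dimensions.

*Induction over stages.* Let $\hat F^t$ be the estimate after $t$ stages, and put
$$\eta_t=\max_k\|Q_{\hat F_k^t}P_{F_k^t}\|,\qquad \eta_0=0.$$
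In stage $t+1$, take a unit vector $x\perp T_k$. Since $T_k\supseteq\hat F_k^t$, we have $|P_{F_k^t}x|\le\eta_t$. For every search in mode $k$ with $|\Omega|\le s$, (A13) gives
$$|\Xi^Tx|^2=x^THx\le c\delta.$$
At each position outside $\Omega$ we have $\|P_{F_l^t}-P_{F_l^t}P_{\hat F_l^t}\|\le\eta_t$. Hence the contraction of $\Theta^{\Omega,F^t}$ with $x$ at position $(1,k)$ has norm at most $c(\eta_t+\sqrt\delta)$. The fibres of these tensors, together with $F_k^t$, span $F_k^{t+1}$. It follows that
$$\|Q_{T_k}P_{F_k^{t+1}}\|\le c(\eta_t+\sqrt\delta).\tag{A14}$$

Let $a$ be a unit vector in $F_k^{t+1}$. Project the tensors in (∗) onto the $T_l$ and expand them in the bases used in (4). By (A10) and (A14), there is a coefficient vector $v$ with
$$|v|\le c,\qquad |M_kv-a|\le c(\eta_t+\sqrt\delta).$$
The first inequality of (A12) now gives $\eta_{t+1}\le c(\eta_t+\sqrt\delta)$. Therefore $\eta_{Kd}\le c\sqrt\delta$, which is less than 1 for small $\delta$.

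*Conclusion.* Since $F_k^{Kd}=S_k$, the inequality $\eta_{Kd}<1$ gives $\dim\hat S_k\ge d_k$. The second inequality of (A12), with $\varepsilon\le1/2$, gives $\dim\hat S_k\le d_k$. For subspaces of equal dimension, it also gives $|P_{\hat S_k}-P_{S_k}|\le\sqrt{2d}\,\varepsilon$. Telescoping over modes yields $|P_{\hat S}-P_S|\le c\varepsilon\le C\sqrt{p/n}$. ∎

### Proof of Theorem 2

Write $U_0=P_FU$, $U_1=Q_FU$ and $q=\prod_kd_k$. Define
$$\zeta_j=\mathbb E\{\mathrm{He}_j(U_1)/\sqrt{j!}\mid U_0,Y\}.$$
Then $\zeta_0=1$ and, by Jensen's inequality, $\mathbb E|\zeta_j|^2\le q^j$.

The space $F^\perp$ is an orthogonal sum of blocks indexed by nonempty sets $J$ of modes. Block $J$ has the factor $F_k^\perp$ for $k\in J$, and $F_k$ otherwise. We claim that, for $j\ge1$, the component of $\zeta_j$ in blocks $(J_1,\ldots,J_j)$ vanishes when $\sum_i|J_i|<s$.

For standard normal $U$, we have $\kappa_{j+l}(g)=\mathbb E\{g(Y)\mathrm{He}_{j+l}(U)\}$. Since $s(F)=s$, the corresponding component of
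$$\mathbb E\{g(Y)\,\mathrm{He}_j(U_1)\otimes\mathrm{He}_l(U_0)\}$$
is zero for every $g$ and every $l\ge0$. Completeness of the Hermite polynomials in $U_0$ proves the claim.

Take two independent draws $(\alpha_k)$ and $(\alpha_k')$. The matrix $\alpha_k^T\alpha_k'$ is the identity on $F_k$ and a matrix $\rho_k$ on $F_k^\perp$. Put $\rho=\max_k\|\rho_k\|\le1$. Each entry of $\rho_k$ is distributed as a coordinate of a uniform unit vector in dimension at least $p/2$. Hence
$$\mathbb E\rho^a\le(ca/p)^{a/2},\qquad a\ge1.\tag{A15}$$

Let $\mathcal R$ be the restriction of $\Gamma^T\Gamma'$ to $F^\perp$. It preserves each block $J$ and has norm at most $\rho^{|J|}$ there. Define
$$R_j=\mathbb E_{U_0,Y}\langle\zeta_j,\mathcal R^{\otimes j}\zeta_j\rangle.$$
Then $R_0=1$ and, by the claim,
$$|R_j|\le q^j\rho^{\max(j,s)},\qquad j\ge1.$$

For fixed $\Gamma$ and one observation, the degree-$j$ Hermite component of the expectation functional under $\mathbb P$ is represented in $L^2(\mathbb Q)$ by
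$$\big\langle\Gamma^{\otimes j}\zeta_j,\ \mathrm{He}_j(Q_FX)/\sqrt{j!}\big\rangle.$$
Hermite orthogonality and independence of the observations give
$$\mathrm{Adv}_\ell^2=\mathbb E_{\Gamma,\Gamma'}\sum_{j_1+\cdots+j_n\le\ell}\ \prod_{i=1}^nR_{j_i}.$$

Consider the terms with exactly $v\ge1$ nonzero indices. Let $a$ be the sum of $\max(j_i,s)$ over these indices, so that $vs\le a\le s\ell$. For given $v$ and $a$, there are at most $\binom nv2^a$ such terms, and each is at most $q^a\rho^a$ in absolute value. By (A15),
$$\mathrm{Adv}_\ell^2-1\le\sum_{v=1}^{\ell}\binom nv\sum_{a=vs}^{s\ell}\Big(\frac{ca}p\Big)^{a/2}.$$
If $\ell\le p/C$ with $C$ large, successive terms of the inner sum have ratio at most $1/2$. Since $s\ge2$ and $v\le\ell$,
$$\mathrm{Adv}_\ell^2-1\le2\sum_{v=1}^{\ell}\Big\{\frac{en}v\Big(\frac{cvs}p\Big)^{s/2}\Big\}^v\le2\sum_{v\ge1}x^v\le4x.\qquad∎$$
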